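\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\prog}{prog}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lb}{\bar L}

\title{\bfseries\sffamily Safe Bilevel Optimization at the Optimal Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bilevel method is anytime safe if the lower-level gradient stays below a tolerance $\delta$ at every point it visits. The inversion-free safe gradient flow of Sharifi, Abolfazli, Yazdandoost Hamedani and Fazlyab has this property, and its averaged squared hyper-gradient is $O(\delta^2+1/t)$. We first remove the error floor $\delta^2$ with a flow that is still inversion-free. We then replace flow time by the number of gradient and Hessian-vector evaluations. For a strongly convex lower level, we prove that the deterministic complexity of safely finding an $\eps$-stationary point is
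\[
\Theta\bigl(\eps^{-2}\log(2+\eps/\delta)+\eps^{-1}\delta^{-1/2}\bigr)\qquad\text{for all }\delta>0 .
\]
The upper bound is attained by a discrete safety filter that corrects the previous step. The second term is also sharp in the condition number. Its dependence on $\eps$ and $\delta$ cannot be improved by matrix inversion or randomization. The upper bound extends to KKT points under a regularity condition that needs neither convexity nor full rank.
\end{abstract}

\section{Introduction}
In hyperparameter tuning, meta-learning and leader--follower models, the quality of a decision depends on the solution of a second optimization problem. Without constraints, such problems take the form
\begin{equation}\label{BLO}\tag{BLO}
\min_{x\in\R^n}\ \ell(x):=f(x,y^\star(x))\qquad\text{s.t.}\qquad y^\star(x)\in\argmin_{y\in\R^m}g(x,y).
\end{equation}
When the iterates are applied to a running system, one wants $\|\nabla_yg(x,y)\|\le\delta$ throughout the run.

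Sharifi et al.\ \cite{SGF} enforce this by passing the gradient flow of $f$ through a safety filter. Their first flow inverts an $m\times m$ matrix. It contracts $\nabla_yg$ exponentially and drives the time average of $\|\nabla\ell\|^2$ to zero at rate $O(1/t)$ \cite[Theorem 1]{SGF}. Their second flow is inversion-free, preserves the inequality $\|\nabla_yg\|\le\delta$, and satisfies \cite[Theorem 2]{SGF}
\begin{equation}\label{old}
\frac1t\int_0^t\|\nabla\ell(x(\tau))\|^2\,d\tau=O\Bigl(\delta^2+\frac1t\Bigr).
\end{equation}
This bound ties the attainable accuracy to the tolerance. It also leaves the computational cost open, because the flow becomes stiff as $\delta\to0$.

We resolve both points. Theorem~\ref{thm:flow} gives an inversion-free flow with exponential contraction and without the floor in \eqref{old}. Our main result is the pair of Theorems~\ref{thm:upper} and~\ref{thm:lower}, which determine the number of evaluations that a safe method needs to reach $\|\nabla\ell\|\le\eps$. Safety costs only a constant factor when $\delta\gtrsim\eps$. It costs a factor $\log(\eps/\delta)$ when $\eps^2\lesssim\delta\ll\eps$. For much smaller tolerances the complexity is $\eps^{-1}\delta^{-1/2}$. We also show that exponential contraction of the tolerance cannot be carried over to a deterministic discrete method with a worst-case guarantee.

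\subsection{Related Work}
Safe gradient flows for nonlinear programs are due to Allibhoy and Cort\'es \cite{AC}; see also the velocity constraints of \cite{MJ}. Filtering against the single constraint $\|\nabla_yg\|^2=0$ avoids inversion. Discretizations of such filters reach $\eps$-KKT points in $O(\eps^{-3})$ iterations, under full rank \cite{ODCGM} or under the regularity condition \eqref{reg} below \cite{PGD}. The closest work to ours is the sequential QCQP method \cite{QCQP}. It keeps all iterates safe and has an $O(1/K)$ bound on the averaged squared search direction (see Remark~\ref{rem:qcqp}). The penalty flows of \cite{LKK} have an $O(1/t)$ rate with a bias set by the penalty parameter.

Without a safety requirement, complexity of order $\eps^{-2}$ is known for strongly convex lower levels \cite{JYL,AM,SGHA}. In terms of the condition number, Chen, Ji and Zhang \cite{CJZ} give the upper bound $\tilde O(\kappa^{7/2}\eps^{-2})$ and the lower bound $\Omega(\kappa^{5/2}\eps^{-2})$. Singular lower-level Hessians with a uniform spectral gap are treated in \cite{DYYZ}. For general equality constraints under \eqref{reg}, the quadratic penalty method needs $\tilde O(\delta^{-1}\eps^{-2})$ evaluations when only its output must be $\delta$-feasible \cite{GG}; see \cite{ZLLX} for exact penalties. We know of no earlier lower bound for \eqref{BLO} that accounts for safety.

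We use several established ideas. Shrinking safe sets come from funnel control and time-varying barriers \cite{IRS,LD}. Predictor--corrector steps are classical in continuation and tracking \cite{AG,SMKLR}, and warm-started adjoints appear in \cite{JYL,AM}. Our lower bounds use the resisting oracle and hard function of \cite{CDHS}, the hardness of linear equations \cite{Nem}, and the nesting of chains through the lower level from \cite{CJZ}. The new point in our constructions is that the linear systems are irrelevant to the objective, and it is safety that forces a method to solve them one after another.

\subsection{Notation}
Norms are Euclidean or operator norms, and $[a]_+=\max\{a,0\}$. We write $z=(x,y)$ and
\[
c=\nabla_yg,\qquad J_x=\nabla^2_{yx}g,\qquad H=\nabla^2_{yy}g,\qquad J=[\,J_x\ \ H\,],
\]
omitting the argument $z$ when it is clear. Let $\M=\{z:c(z)=0\}$ and $\M_\delta=\{z:\|c(z)\|\le\delta\}$. A point $x$ is $\eps$-stationary if $\|\nabla\ell(x)\|\le\eps$.

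\subsection{Preliminaries}
All constants below are positive, and $\mu\le L$.

\begin{assumption}\label{A1}
$\nabla f$ is $L_f$-Lipschitz, $\|\nabla f\|\le C$, and $f^\star:=\inf_\M f>-\infty$.
\end{assumption}
\begin{assumption}\label{A2}
$g$ is twice continuously differentiable, $\|J\|\le L$, $J$ is $\rho$-Lipschitz, and
\begin{equation}\label{reg}
\|J(z)^\top c(z)\|\ge\mu\|c(z)\|\qquad\text{for all }z.
\end{equation}
\end{assumption}
\begin{assumption}\label{A3}
$g(x,\cdot)$ is $\mu$-strongly convex for every $x$.
\end{assumption}

Assumption~\ref{A3} implies \eqref{reg}, and the three assumptions together describe the setting of \cite{SGF}. In that setting $\nabla\ell(x)=F(x,y^\star(x))$, where $F=\nabla_xf-J_x^\top H^{-1}\nabla_yf$. Define
\[
\kappa=\frac L\mu,\qquad \Lb=L_f+\frac{\rho C}{\mu},\qquad \delta_\eps=\frac{\mu\eps}{\kappa\Lb}.
\]
Up to an absolute factor, $\delta_\eps$ is the tolerance at which the floor in \eqref{old} equals $\eps^2$. The next lemma collects standard estimates \cite{GW,KNS,RB} with the constants we need.

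\begin{lemma}\label{lem:basic}
Let Assumptions~\ref{A1} and~\ref{A2} hold.
\begin{enumerate}[label=(\roman*)]
\item Every $z$ has a nearest point $\bar z\in\M$, and $\|z-\bar z\|\le\|c(z)\|/\mu$. The nonzero singular values of $J(\bar z)$ are at least $\mu$.
\item Under Assumption~\ref{A3}, the map $x\mapsto(x,y^\star(x))$ is $\kappa$-Lipschitz and $\nabla\ell$ is $\kappa^2\Lb$-Lipschitz. For all $z$ and $\lambda\in\R^m$,
\[
\|y-y^\star(x)\|\le\frac{\|c\|}{\mu},\qquad
\|F(z)-\nabla\ell(x)\|\le\frac{\kappa\Lb}{\mu}\|c\|,\qquad
\|F(z)\|\le\kappa\|\nabla f+J^\top\lambda\|.
\]
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{p:basic}.\end{proof}

\section{Inversion-free Safe Gradient Flow without Bias}
The floor in \eqref{old} arises because the flow solves a relaxed problem on a tube of fixed width. We let the width shrink. Fix $\alpha,\delta_0>0$, set $\delta(t)=\delta_0e^{-\alpha t}$, and impose the barrier condition
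\begin{equation}\label{barrier}
\frac{d}{dt}\bigl(\|c\|^2-\delta(t)^2\bigr)+4\alpha\bigl(\|c\|^2-\delta(t)^2\bigr)\le0 .
\end{equation}
This is the half-space constraint $c^\top J\dot z\le\alpha(\delta(t)^2-2\|c\|^2)$. Projecting $-\nabla f$ onto it gives
\begin{equation}\label{flow}
\dot z=-\nabla f-\nu J^\top c,\qquad
\nu=\frac{\bigl[-c^\top J\nabla f+\alpha(2\|c\|^2-\delta(t)^2)\bigr]_+}{\|J^\top c\|^2},
\end{equation}
with $\nu=0$ on $\M$. The field requires one Hessian-vector product. The constraint is strictly inactive on $\M$, so there is no singularity there.

\begin{theorem}[Convergence of \eqref{flow}]\label{thm:flow}
Let Assumptions~\ref{A1} and~\ref{A2} hold and let $z(0)\in\M_{\delta_0}$. Then \eqref{flow} has a unique solution on $[0,\infty)$. Define
\[
\mathcal E(t)=f(z(t))-f^\star+\frac{C\delta(t)}{\mu}+\frac{\alpha\delta(t)^2}{2\mu^2}+\int_0^t\|\dot z\|^2d\tau .
\]
\begin{enumerate}
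\item $\|c(z(t))\|\le\delta_0e^{-\alpha t}$ for all $t\ge0$.
\item $\mathcal E$ is nonincreasing, and $\int_0^\infty\|\nabla f+J^\top\lambda\|^2d\tau\le\mathcal E(0)$ for the multiplier $\lambda=\nu c$.
\item Under Assumption~\ref{A3},
\[
\frac1t\int_0^t\|\nabla\ell(x(\tau))\|^2d\tau\le\frac{\kappa^2}{t}\Bigl(2\mathcal E(0)+\frac{\Lb^2\delta_0^2}{\alpha\mu^2}\Bigr).
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{p:flow}.\end{proof}

Thus the contraction and the rate of \cite[Theorem 1]{SGF} are available without inversion. However, \eqref{flow} becomes stiffer as $t$ grows, so flow time does not measure work. From here on we count evaluations.

\section{Safe Gradient Method in Discrete Time}
A \emph{query} is a pair $(z,p)$. It returns $f(z)$, $g(z)$, $\nabla f(z)$, $\nabla g(z)$ and $\nabla^2g(z)p$. In particular, one query gives a product with $J$, $J^\top$ or $H$. A method is \emph{$\delta$-safe} if all its query points $z$ lie in $\M_\delta$. The restriction has to apply to queries, since otherwise a method could solve the problem offline and report only its last point.

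Methods know the constants and start at $z_0\in\M$ with $f(z_0)-f^\star\le\Delta$. Appendix~\ref{p:start} treats other safe starting points.

\subsection{The Discrete Safety Filter}
\begin{proposition}\label{prop:step}
Let Assumption~\ref{A2} hold. Suppose $z\in\M_\delta$, $\|c(z)+J(z)p\|\le\delta/2$ and $\rho\|p\|^2\le\delta$. Then
\begin{enumerate}[label=(\roman*)]
\item the segment from $z$ to $z^+=z+p$ lies in $\M_\delta$;
\item $\|c(z^+)+J(z^+)p\|\le4\delta$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{p:step}.\end{proof}

Part (i) permits steps of length $\sqrt{\delta/\rho}$. By part (ii), the step just taken becomes admissible again once its residual is reduced by a factor of $8$, whatever the value of $\delta$. We therefore filter the previous step, and change the nominal direction only occasionally.

Given a working tolerance $\delta'$ and a linear corrector $B(z):\R^m\to\R^{n+m}$, the routine $\textsc{Move}(z,d,q)$ sets $p=d/q$, repeats the following $q$ times, and returns $z$:
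\begin{equation}\label{DSF}\tag{DSF}
\begin{aligned}
&\textbf{while }\|c(z)+J(z)p\|>\delta'/2:\quad p\leftarrow p-B(z)\bigl(c(z)+J(z)p\bigr);\\
&z\leftarrow z+p .
\end{aligned}
\end{equation}

\subsection{Convergence Analysis}
Let Assumption~\ref{A3} hold. A rescaled Chebyshev polynomial gives a polynomial $\pi$ of degree $O(\sqrt\kappa)$ with $|1-t\pi(t)|\le1/8$ on $[\mu,L]$. Take $B(z)r=(0,\pi(H(z))r)$. A correction then costs $O(\sqrt\kappa)$ queries at the current point and divides the residual by at least $8$.

\paragraph{Algorithm 1.} Set
\[
s=\frac{\eps}{2\kappa^2\Lb},\qquad\delta'=\min\{\delta,\delta_\eps/9\},\qquad q=\bigl\lceil2\kappa s\sqrt{\rho/\delta'}\,\bigr\rceil .
\]
Starting from $z=z_0$ and $v=0$, repeat the following round.
\begin{enumerate}
\item While $\|Hv-\nabla_yf\|>\eps/(8\kappa)$, set $v\leftarrow v-\pi(H)(Hv-\nabla_yf)$.
\item Let $G=\nabla_xf-J_x^\top v$. If $\|G\|\le3\eps/4$, return $z$.
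\item Set $z\leftarrow\textsc{Move}\bigl(z,(-sG/\|G\|,0),q\bigr)$.
\end{enumerate}

\begin{theorem}[Convergence of Algorithm 1]\label{thm:upper}
Let Assumptions~\ref{A1}--\ref{A3} hold, $0<\eps\le\kappa C$ and $\delta>0$. The whole polygonal path of Algorithm 1 lies in $\M_\delta$, and every move decreases $\ell$. The algorithm returns an $\eps$-stationary point after at most
\begin{equation}\label{upper}
O\left(\sqrt\kappa\left[\frac{\kappa^2\Lb\Delta}{\eps^2}\log\Bigl(2+\frac{\delta_\eps}{\delta}\Bigr)+\frac{\kappa\Delta}{\eps}\sqrt{\frac\rho\delta}+\log\frac{2\kappa C}{\eps}\right]\right)
\end{equation}
queries, where the implied constant is absolute.
\end{theorem}
\begin{proof}See Appendix~\ref{p:upper}.\end{proof}

The parameters $\eps$ and $\delta$ are independent, so there is no error floor. If all constants other than $\mu$ equal one, the leading terms are
\[
\kappa^{7/2}\eps^{-2}\log\bigl(2+\eps/(\kappa^3\delta)\bigr)+\kappa^{3/2}\eps^{-1}\delta^{-1/2}.
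\]
The first has the order of the upper bound in \cite{CJZ}, which has no safety requirement.

\begin{remark}[Comparison with \cite{QCQP}]\label{rem:qcqp}
Let $h=\|c\|^2$. The search direction of \cite{QCQP} lies in a ball with center $-\nabla h/(2w)$ and squared radius $\|\nabla h/(2w)\|^2+\alpha_b(\delta^2-h)/w$, where $w$ and $\alpha_b$ are parameters. On $\M_\delta$ we have $\|\nabla h\|\le2L\delta$. For fixed parameters the direction therefore has length $O(\delta)$ at every safe point, stationary or not, and a bound on it does not give a stationarity rate uniform in $\delta$. The filter \eqref{DSF} allows steps of order $\sqrt\delta$. On the other hand, the method of \cite{QCQP} is single-loop and tuning-free, and ours is neither.
\end{remark}

\subsection{Relaxation of Strong Convexity}
Without Assumption~\ref{A3} we seek KKT points of $\min\{f(z):c(z)=0\}$, as in \cite{PGD,QCQP}. The matrix $J$ may now be rank deficient, so $c+Jp=0$ may have no solution. The filter still works with $B=J^\top/L^2$.

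\paragraph{Algorithm 2.} Set $s=\eps/(2048\Lb)$, $\delta'=\min\{\delta,\mu s/128\}$ and $q=\lceil2s\sqrt{\rho/\delta'}\,\rceil$. Write $G=\nabla f(z)+J(z)^\top\lambda$ for the current $z$ and $\lambda$. Starting from $z=z_0$ and $\lambda=0$, repeat the following round, resetting $\lambda$ to zero after every $\lceil C/\eps\rceil$ rounds.
\begin{enumerate}
\item While $\|G\|>\eps$ and $\|JG\|>\mu\|G\|/32$, set $\lambda\leftarrow\lambda-JG/L^2$.
\item If $\|G\|\le\eps$, return $(z,\lambda)$.
\item Set $z\leftarrow\textsc{Move}(z,-sG/\|G\|,q)$.
\end{enumerate}

\begin{theorem}[Convergence of Algorithm 2]\label{thm:reg}
Let Assumptions~\ref{A1} and~\ref{A2} hold, $0<\eps\le C$ and $\delta>0$. The whole polygonal path of Algorithm 2 lies in $\M_\delta$. The algorithm returns $(z,\lambda)$ with $\|\nabla f+J^\top\lambda\|\le\eps$ and $\|c\|\le\mu\eps/\Lb$ after at most
\[
O\left(\kappa^2\left[\frac{\Lb\Delta}{\eps^2}\log\Bigl(2+\frac{\mu\eps}{\Lb\delta}\Bigr)+\frac\Delta\eps\sqrt{\frac\rho\delta}+\frac C\eps\right]\right)
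\]
queries, where the implied constant is absolute.
\end{theorem}
\begin{proof}See Appendix~\ref{p:reg}.\end{proof}

\section{Lower Bounds for Safe Methods}
Let $\mathcal P$ be the class of problems, in all dimensions, that satisfy Assumptions~\ref{A1}--\ref{A3} with $z_0=0\in\M$ and $f(z_0)-f^\star\le\Delta$. A method \emph{succeeds} if it outputs an $\eps$-stationary $\hat x$. It need not visit $\hat x$ or supply a matching $y$. In this section $a_0,a_1>0$ are sufficiently small absolute constants, and we use the conditions
\begin{equation}\label{range}
\kappa\ge8,\qquad L_f\Delta\le C^2,\qquad 0<\eps\le a_0\kappa\sqrt{L_f\Delta}.
\end{equation}

\begin{theorem}[Cost of safety]\label{thm:lower}
Assume \eqref{range}. Suppose a deterministic method is $\delta$-safe and succeeds within $N$ queries on every problem in $\mathcal P$. Then $N\ge a_1\kappa^2L_f\Delta/\eps^2$. If $\delta\le\delta_\eps$, then
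\begin{equation}\label{lower}
N\ge a_1\sqrt\kappa\left[\frac{\kappa^2L_f\Delta}{\eps^2}\log\Bigl(2+\frac{\delta_\eps}{\delta}\Bigr)+\frac{\kappa\Delta}{\eps}\sqrt{\frac\rho\delta}\right].
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{p:lower}.\end{proof}

\begin{corollary}\label{cor}
Fix $C,L_f,L,\mu,\rho,\Delta$ with $\kappa\ge8$. For all sufficiently small $\eps$ and all $\delta>0$, the optimal worst-case number of queries of a deterministic $\delta$-safe method on $\mathcal P$ is
\[
\Theta\bigl(\eps^{-2}\log(2+\eps/\delta)+\eps^{-1}\delta^{-1/2}\bigr).
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:upper}, and apply Theorem~\ref{thm:lower} to the subclass with gap $\min\{\Delta,C^2/L_f\}$. For $\delta>\delta_\eps$ the displayed expression is $\Theta(\eps^{-2})$.
\end{proof}

The second terms of \eqref{upper} and \eqref{lower} agree in every parameter. The first terms differ by the factor $\Lb/L_f$, so they also agree in every parameter when $\rho C\le\mu L_f$. The same factor separates the bounds of \cite{CJZ}, and we do not remove it. On $\mathcal P$, the output of Algorithm 2 is $2\kappa\eps$-stationary by Lemma~\ref{lem:basic}. Hence Theorem~\ref{thm:reg} is also optimal in $(\eps,\delta)$.

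The term $\eps^{-1}\delta^{-1/2}$ survives under a much stronger oracle.

\begin{proposition}\label{prop:strong}
Assume \eqref{range}, and let each query also return all derivatives of $g$ that exist at the query point.
\begin{enumerate}[label=(\roman*)]
\item Let $\delta\le\delta_\eps$. Suppose that on every problem in $\mathcal P$, with probability at least $3/4$, a randomized $N$-query method is $\delta$-safe and succeeds. Then $N\ge a_1\kappa\Delta\eps^{-1}\sqrt{\rho/\delta}-3$.
\item Let $\delta_1,\delta_2,\ldots\in(0,a_0\mu^2/\rho]$. Suppose that on every problem in $\mathcal P$, a deterministic method makes its $t$-th query in $\M_{\delta_t}$ and succeeds within $N$ queries. Then $\sum_{t\le N}\sqrt{\delta_t}\ge a_1\kappa\Delta\sqrt\rho/\eps$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{p:strong}.\end{proof}

For a geometrically decreasing schedule the sum in (ii) is bounded, so no finite $N$ suffices once $\eps$ is small. In this sense the exponential contraction in Theorem~\ref{thm:flow} and in \cite[Theorem 1]{SGF} is specific to continuous time, even if matrices may be inverted.

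\section{Conclusion and Future Works}
We removed the error floor from the inversion-free safe gradient flow and determined how the cost of safe bilevel optimization depends on the accuracy and the tolerance. The optimal method spends a logarithmic number of corrections on each new direction, and then follows that direction with one correction per step. The results are theoretical, and we report no experiments. It remains open whether randomization can remove the logarithm, whether a tuning-free method attains the same bound, and what safety costs under noisy evaluations.

\appendix
\section{Additional Material and Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{p:basic}
(i) Outside $\M$ the field $-J^\top c/\|J^\top c\|$ is locally Lipschitz. Along its unit-speed trajectories, $\|c\|$ decreases at rate $\|J^\top c\|/\|c\|\ge\mu$. The trajectory from $z$ therefore reaches the closed set $\M$ within time $\|c(z)\|/\mu$. Next, let $u$ be a unit right singular vector of $J(\bar z)$ with singular value $\sigma>0$. Apply \eqref{reg} at $\bar z+tu$, divide by $t$ and let $t\downarrow0$. This gives $\sigma^2\ge\mu\sigma$.

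(ii) The bound on $\|y-y^\star(x)\|$ follows from strong convexity. Let $Z=\begin{bmatrix}I\\-H^{-1}J_x\end{bmatrix}$. From $J_xJ_x^\top+H^2\preceq L^2I$ we get $\|J_x\|^2\le L^2-\mu^2$, so $\|Z\|\le\kappa$. On $\M$, the matrix $Z$ is the Jacobian of $x\mapsto(x,y^\star(x))$, so this map is $\kappa$-Lipschitz.

Since $JZ=0$, we have $F=Z^\top(\nabla f+J^\top\lambda)$ for every $\lambda$, which bounds $\|F\|$. Now take $\lambda=-H(z)^{-1}\nabla_yf(z)$. Then $\|\lambda\|\le C/\mu$ and $\nabla f(z)+J(z)^\top\lambda=(F(z),0)$. The matrix $Z(z')^\top$ maps this vector to $F(z)$ for every $z'$. Hence
\[
F(z')-F(z)=Z(z')^\top\bigl(\nabla f(z')-\nabla f(z)+(J(z')-J(z))^\top\lambda\bigr),
\]
and $F$ is $\kappa\Lb$-Lipschitz. The remaining claims follow from $\nabla\ell(x)=F(x,y^\star(x))$.\qed

\subsection{Proof of Theorem~\ref{thm:flow}}\label{p:flow}
Near a pair $(z,t)$ with $c(z)=0$, the bracket in \eqref{flow} is negative, so $\nu\equiv0$. Elsewhere $J^\top c\ne0$ by \eqref{reg}. The field is thus locally Lipschitz and has a unique maximal solution. This solution satisfies \eqref{barrier}, so $\|c\|\le\delta(t)$ by Gr\"onwall's inequality. In particular $2\|c\|^2-\delta(t)^2\le\|c\|^2$, and \eqref{reg} gives
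\[
\nu\|J^\top c\|\le C+\alpha\delta(t)/\mu .
\]
So $\dot z$ is bounded and the solution is global. This proves claim 1.

The half-space constraint is active whenever $\nu>0$. Therefore
\[
\frac{d}{dt}f(z)+\|\dot z\|^2=-\nu c^\top J\dot z=\alpha\nu\bigl(2\|c\|^2-\delta(t)^2\bigr)\le\alpha\nu\|c\|^2\le\frac{\alpha\delta(t)}{\mu}\Bigl(C+\frac{\alpha\delta(t)}\mu\Bigr),
\]
which says that $\dot{\mathcal E}\le0$. Lemma~\ref{lem:basic}(i) gives $f(z(t))\ge f^\star-C\delta(t)/\mu$. Hence $\int_0^t\|\dot z\|^2d\tau\le\mathcal E(t)\le\mathcal E(0)$, which is claim 2. Finally, Lemma~\ref{lem:basic}(ii) gives $\|\nabla\ell(x)\|^2\le2\kappa^2\|\dot z\|^2+2\kappa^2\Lb^2\delta(t)^2/\mu^2$. Integrating proves claim 3.\qed

\subsection{Proof of Proposition~\ref{prop:step}}\label{p:step}
For $t\in[0,1]$, Taylor's formula gives
\[
\|c(z+tp)\|\le(1-t)\|c(z)\|+t\|c(z)+J(z)p\|+\tfrac\rho2t^2\|p\|^2\le\bigl(1-t+\tfrac t2+\tfrac{t^2}2\bigr)\delta\le\delta .
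\]
Expanding at $z^+$ gives $c(z)=c(z^+)-J(z^+)p+\vartheta$ with $\|\vartheta\|\le\delta/2$. Thus $c(z^+)+J(z^+)p=2c(z^+)-c(z)+\vartheta$, which has norm at most $4\delta$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{p:upper}
We use the identity $\kappa s=\delta_\eps/(2\mu)$. We also use $\rho\delta_\eps\le\mu^2$, which follows from $\eps\le\kappa C$ and $\Lb\ge\rho C/\mu$. In particular $\rho\delta'\le\mu^2/9$.

\emph{Safety.} Suppose $z\in\M_{\delta'}$. The loop in \eqref{DSF} terminates, and on exit $\|Jp\|\le3\delta'/2$. Corrections do not change the $x$-component $p_x$, so $\|p_x\|=s/q$. With $Z$ as in Appendix~\ref{p:basic}, we have $p=Zp_x+(0,H^{-1}Jp)$. Hence
\[
\|p\|\le\frac{\kappa s}{q}+\frac{3\delta'}{2\mu}\le\frac12\sqrt{\delta'/\rho}+\frac12\sqrt{\delta'/\rho}.
\]
By Proposition~\ref{prop:step} and induction, the path stays in $\M_{\delta'}$.

\emph{Descent.} After step 1, $\|G-F(z)\|\le\kappa\|Hv-\nabla_yf\|\le\eps/8$. By Lemma~\ref{lem:basic}, $\|F(z)-\nabla\ell(x)\|\le\eps/9$. So $\|G-\nabla\ell(x)\|\le\eps/4$, and the returned point is $\eps$-stationary. A move sends $x$ exactly to $x^+=x-sG/\|G\|$, where $\|G\|>3\eps/4$. Therefore
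\[
\ell(x^+)-\ell(x)\le-s\bigl(\|G\|-\eps/4\bigr)+\tfrac12\kappa^2\Lb s^2\le-s\eps/4 .
\]
The number $K$ of moves thus satisfies $K\le4\Delta/(s\eps)=8\kappa^2\Lb\Delta/\eps^2$.

\emph{Cost of the moves.} The first loop of a move starts with residual at most $\delta'+Ls=\delta'+\delta_\eps/2$. It makes at most $\lceil\log_8(2+\delta_\eps/\delta')\rceil$ corrections. Each later loop makes at most one, by Proposition~\ref{prop:step}(ii). If $\delta'=\delta_\eps/9$, then $q=\lceil3\sqrt{\rho\delta_\eps}/\mu\rceil\le3$. If $\delta'=\delta$, then $Kq\le K+8\kappa\Delta\eps^{-1}\sqrt{\rho/\delta}$.

\emph{Cost of the adjoint.} The first round updates $v$ at most $\lceil\log_8(8\kappa C/\eps)\rceil$ times. After step 1, $\|v\|\le(C+\eps/(8\kappa))/\mu\le2C/\mu$, so $z\mapsto H(z)v-\nabla_yf(z)$ is $2\Lb$-Lipschitz. By Lemma~\ref{lem:basic}, a move displaces $z$ by at most $\kappa s+2\delta'/\mu\le\eps/(\kappa\Lb)$. The next round therefore starts with adjoint residual at most $17\eps/(8\kappa)$, and two updates suffice.

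Each correction or update costs $O(\sqrt\kappa)$ queries. Summing gives \eqref{upper}.\qed

\subsection{Proof of Theorem~\ref{thm:reg}}\label{p:reg}
\begin{lemma}\label{lem:ls}
Let $\|A\|\le L$, $r\neq0$ and $\|A^\top r\|\ge\sigma\|r\|$ with $\sigma>0$. Put $w=A^\top r/L^2$. Then
\[
\|r\|-\|r-Aw\|\ge\max\Bigl\{\frac{\sigma^2}{2L^2}\|r\|,\ \frac\sigma2\|w\|\Bigr\}.
\]
\end{lemma}
\begin{proof}
Expanding the square gives $\|r-Aw\|^2\le\|r\|^2-\|A^\top r\|^2/L^2$. So the left side is at least $\|A^\top r\|^2/(2L^2\|r\|)$, which implies both bounds.
\end{proof}

Since $\eps\le C$, we have $\rho s\le\mu/2048$. Considering $q=1$ and $q\ge2$ separately gives
\begin{equation}\label{qbound}
q^2\delta'\le\max\{\delta',16\rho s^2\}\le\mu s/128 .
\end{equation}

\emph{One correction loop.} Suppose the loop in \eqref{DSF} is entered with $z\in\M_{\delta'}$, $\|p\|\le2s$ and residual $r_0=c+Jp$. Put $\chi=\rho\delta'/\mu\le\mu/8$. Lemma~\ref{lem:basic}(i) gives $\|J(z)-J(\bar z)\|\le\chi$. By Weyl's inequality, the singular values of $J(z)$ lie in $[0,\chi]\cup[7\mu/8,L]$.

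Let $\Pi$ project onto the left singular vectors with singular values in $[0,\chi]$. We have $r_0=J(z)(p+z-\bar z)+\vartheta$ with $\|\vartheta\|\le\chi\delta'/(2\mu)$. Thus
\[
\|\Pi r_0\|\le\chi\bigl(2s+\tfrac{3\delta'}{2\mu}\bigr)\le3\chi s\le\delta'/4 .
\]
A correction multiplies the residual $r$ by $I-JJ^\top/L^2$, which does not increase $\|\Pi r\|$. While $\|r\|>\delta'/2$, we therefore have $\|J^\top r\|\ge\frac{7\mu}8\cdot\frac{\sqrt3}2\|r\|\ge\frac\mu2\|r\|$. By Lemma~\ref{lem:ls}, the loop ends after $O(\kappa^2\log(2+\|r_0\|/\delta'))$ corrections and changes $p$ by at most $4\|r_0\|/\mu$.

\emph{One move.} Let $d=-sG/\|G\|$. The exit test of step 1 gives $\|Jd\|\le\mu s/32$, so the first loop has $\|r_0\|\le\delta'+\mu s/(32q)$. If the preceding steps satisfied the hypotheses of Proposition~\ref{prop:step} with tolerance $\delta'$, each later loop has $\|r_0\|\le4\delta'$. After $j\le q$ loops, \eqref{qbound} then gives
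\[
\|p-d/q\|\le\frac{s}{8q}+\frac{16j\delta'}{\mu}\le\frac{s}{4q},\qquad\text{so}\qquad\|p\|\le\frac{5s}{4q}\le\min\bigl\{2s,\sqrt{\delta'/\rho}\bigr\}.
\]
This closes the induction on $j$. The path stays in $\M_{\delta'}$, and the move ends at a point $z^+$ with $\|z^+-z-d\|\le s/4$.

\emph{The multiplier.} Call the rounds between two resets an epoch. An epoch begins with $\|G\|\le C$. Apply Lemma~\ref{lem:ls} with $A=J^\top$ and $\sigma=\mu/32$. Each update of $\lambda$ lowers $\|G\|$ by at least $\eps/(2048\kappa^2)$, and by at least $\mu/64$ times the length of the update.

As long as $\|\lambda\|\le128C/\mu$, the function $\Phi=f+\lambda^\top c$ has a $128\Lb$-Lipschitz gradient. A move then raises $\|G\|$ by at most $160\Lb s\le\eps$. By induction over the rounds of the epoch, the total decrease of $\|G\|$ caused by updates of $\lambda$ is at most $C+(\lceil C/\eps\rceil-1)\eps\le2C$, and the bound $\|\lambda\|\le128C/\mu$ persists. An epoch therefore contains at most $4096\kappa^2C/\eps$ updates. A run with $K$ moves contains $O(\kappa^2(K+C/\eps))$ updates.

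\emph{Descent.} Fix a nearest point in $\M$ for each iterate. The points $\bar z$ and $\bar z^+$ are within $\delta'/\mu\le s/128$ of $z$ and $z^+$. Since $\Phi=f$ on $\M$ and $\nabla\Phi(z)=G$,
\begin{align*}
f(\bar z^+)-f(\bar z)&\le G^\top(\bar z^+-\bar z)+64\Lb\bigl(\|\bar z^+-z\|^2+\|\bar z-z\|^2\bigr)\\
&\le-\tfrac{47}{64}s\|G\|+128\Lb s^2\le-s\eps/2 .
\end{align*}
Hence $K\le2\Delta/(s\eps)$. A move costs $O(\kappa^2(q+\log(2+\mu s/\delta')))$ queries. If $\delta'=\mu s/128$, then $q=1$. Otherwise $Kq\le K+4\Delta\eps^{-1}\sqrt{\rho/\delta}$. Adding the costs proves the query bound, and the output has $\|c\|\le\delta'\le\mu\eps/\Lb$.\qed

\subsection{Other Safe Starting Points}\label{p:start}
The last two proofs need only $z_0\in\M_{\delta'}$, with $\Delta$ bounding $\ell(x_0)-f^\star$ or $f(\bar z_0)-f^\star$, respectively. Any point of $\M_\delta$ can be brought into $\M_{\delta'}$ safely. Let $\bar t=1/(L^2+2\rho\delta)$. For $z\in\M_\delta\setminus\M$ and $0\le t\le\bar t$,
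\[
\|c(z-tJ^\top c)\|\le\|c\|-\frac{t\|J^\top c\|^2}{2\|c\|}+\frac{\rho t^2}{2}\|J^\top c\|^2\le\|c\|-\frac{t\|J^\top c\|^2}{4\|c\|}.
\]
So the steps $z\leftarrow z-\bar tJ^\top c$ are safe, contract $\|c\|$ by the factor $1-\bar t\mu^2/4$, and have total length at most $4\delta/\mu$. This phase is run once. It costs $O((\kappa^2+\rho\delta/\mu^2)\log(2\delta/\delta'))$ queries and changes $f$ by at most $4C\delta/\mu$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{p:lower}
By adding queries at $z_0$, we may assume that the method makes exactly $N\ge1$ queries. (The first instance below also rules out $N=0$.) We define reduced functions $\bar f,\bar g$ of a variable $\zeta=(\xi,\eta)$. For matrices $U,V$ with orthonormal columns and $W=\operatorname{diag}(U,V)$, set
\begin{equation}\label{lift}
f(z)=\bar f(W^\top z),\qquad g(z)=\mu\|y\|^2+\bar g(W^\top z).
\end{equation}
Since $2\mu\le L$, if \eqref{lift} belongs to $\mathcal P$ for $W=I$, then it does for every $W$. Its implicit objective is the reduced one composed with $U^\top$. At a safe query, $\zeta=W^\top z$ satisfies
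\begin{equation}\label{safe}
\|2\mu\eta+\nabla_\eta\bar g(\zeta)\|=\|V^\top c(z)\|\le\delta .
\end{equation}

\begin{lemma}[Resisting oracle, after \cite{CDHS}]\label{lem:rot}
For a deterministic method with queries $(z_t,p_t)$ and output $\hat x$, put $\zeta_t=W^\top z_t$, $S_1=\emptyset$ and
\[
S_{t+1}=S_t\cup\supp\nabla\bar f(\zeta_t)\cup\supp\nabla\bar g(\zeta_t)\cup\supp\bigl(\nabla^2\bar g(\zeta_t)W^\top p_t\bigr).
\]
There are $U,V$ such that $\zeta_t$ and $W^\top p_t$ are supported in $S_t$ for all $t\le N$, and $U^\top\hat x$ is supported in $S_{N+1}$.
\end{lemma}
\begin{proof}
Let $n$ and $m$ exceed the reduced dimensions by $2N+1$. Choose each column of $U$ or $V$ when its index first enters some $S_{t+1}$. Take a unit vector orthogonal to the columns already chosen and to the corresponding components of $z_1,p_1,\dots,z_t,p_t$. The $t$-th answer involves only columns indexed by $S_{t+1}$, so later choices do not change it. At the end, choose the remaining columns in the same way, with those of $U$ also orthogonal to $\hat x$.
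\end{proof}

The next lemma is an explicit form of the classical residual bound for linear equations \cite{Nem}.

\begin{lemma}\label{lem:chain}
There is a symmetric tridiagonal matrix $A_0$ of size $N+1$, with $0\preceq A_0\preceq\frac L2I$, such that $A=2\mu I+A_0$ satisfies
\[
\|Aw-be_1\|\ge|b|\,e^{-4k/\sqrt\kappa}
\]
for all $b\in\R$, all $0\le k\le N$, and all $w$ supported on the first $k$ coordinates.
\end{lemma}
\begin{proof}
Let $\theta=16/\kappa$, let $\gamma>1$ solve $\gamma+1/\gamma=2+\theta$, and let $\beta=\sqrt{1-1/\gamma}$. Since $2\cosh t\ge2+t^2$, we have $\log\gamma\le4/\sqrt\kappa$. Define $(Dw)_1=w_2-\beta w_1$ and $(Dw)_j=w_{j+1}-w_j$ for $2\le j\le N$. Then $\|D\|\le2$. Put $A_0=\frac L8D^\top D$, so that $A=\frac L8(\theta I+D^\top D)$.

Let $\psi_1=1$, let $\psi_j=\beta\gamma^{j-1}$ for $2\le j\le k+1$, and let $\psi_j=0$ otherwise. The first $k$ entries of $\frac8LA\psi$ vanish. Indeed, entry $1$ is $\theta-\beta^2(\gamma-1)=0$, and entry $j\in[2,k]$ is $\psi_j(\theta+2-\gamma-1/\gamma)=0$. Hence $\psi^\top(Aw-be_1)=-b$. Since $\beta^2\le1-\gamma^{-2}$, we have $\|\psi\|^2=1+\beta^2\sum_{j=1}^k\gamma^{2j}\le\gamma^{2k}$. The Cauchy--Schwarz inequality finishes the proof.
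\end{proof}

\paragraph{The logarithmic term.}
Let $\prog_a(u)$ be the largest $i$ with $|u_i|>a$, or $0$ if there is none. We use the smooth function $F_T:\R^T\to\R$ of \cite{CDHS}. By \cite[Lemma 2]{ACDFSW}:
\begin{itemize}
\item $F_T(0)-\inf F_T\le12T$, $\nabla F_T$ is $152$-Lipschitz, and $\|\nabla F_T\|_\infty\le23$;
\item $\prog_0(\nabla F_T(u))\le\prog_{1/2}(u)+1$;
\item $\|\nabla F_T(u)\|>1$ whenever $\prog_1(u)<T$.
\end{itemize}
Set $r=1216\eps/(\kappa L_f)$ and $T=\lfloor\kappa^2L_f\Delta/(120000\eps^2)\rfloor$. By \eqref{range}, $T\ge2$. Let $\xi,u\in\R^T$, $w_i\in\R^{N+1}$ and $\eta=(u,w_1,\dots,w_T)$. Define
\[
\bar f=\frac{L_fr^2}{152}F_T(u/r),\qquad
\bar g=\sum_{i=1}^T\Bigl(\frac12w_i^\top A_0w_i-\frac L4\xi_i(u_i+w_{i,1})\Bigr).
\]
The gradient of $\bar f$ is $L_f$-Lipschitz and has norm at most $184\eps\sqrt T/\kappa\le\sqrt{L_f\Delta}\le C$. The gap is at most $116736\,T\eps^2/(\kappa^2L_f)\le\Delta$. The matrix $J$ is constant, $2\mu I\preceq H\preceq\frac34LI$ and $\|J_x\|^2=L^2/8$, so $\|J\|\le L$. Also $c(0)=0$. Thus the instance belongs to $\mathcal P$.

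The lower-level solution has $u^\star=\kappa\xi/8$, so $\|\nabla\ell\|=\eps\|\nabla F_T(\kappa\xi/(8r))\|$. In particular, no point with $\xi_T=0$ is $\eps$-stationary.

Apply Lemma~\ref{lem:rot}, and call $(\xi_i,u_i,w_i)$ group $i$. Let $\tau_i$ be the index of the first query with $\prog_{1/2}(u/r)\ge i$, or $\infty$ if there is none. Thus $\tau_0=1$. The function $\bar g$ is a sum of quadratic forms in separate groups, so only $\nabla\bar f$ can introduce a new group. Hence groups $i,i+1,\dots$ are absent from $S_t$ for $t\le\tau_{i-1}$. Success requires $\xi_T\neq0$ at the output, so $\tau_{T-1}\le N$.

Fix $1\le i\le T-1$ and consider query $\tau_i$. Groups beyond $i$ vanish there, so $|u_i|>r/2$. It follows that $k:=\tau_i-\tau_{i-1}\ge1$. This gives $N\ge T$, which is the first claim of the theorem. Because $A_0$ is tridiagonal, $w_i$ is supported on its first $k$ coordinates at this query. By \eqref{safe} and Lemma~\ref{lem:chain},
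\[
\Bigl|2\mu u_i-\frac L4\xi_i\Bigr|\le\delta,\qquad\frac L4|\xi_i|\,e^{-4k/\sqrt\kappa}\le\delta .
\]
So $\mu r\le2\delta e^{4k/\sqrt\kappa}$. Since $\mu r\ge1216\delta_\eps$, we get $k\ge\frac{\sqrt\kappa}4\log(608\delta_\eps/\delta)$. For $\delta\le\delta_\eps$, summing over $i$ gives
\begin{equation}\label{lb1}
N\ge(T-1)\frac{\sqrt\kappa}{4}\log\Bigl(2+\frac{\delta_\eps}\delta\Bigr).
\end{equation}

\paragraph{The square-root term.}
Here the objective is a long ramp, and each short stretch of the ramp switches on a new linear system. We allow variable tolerances and signs, for later use in Appendix~\ref{p:strong}.

Fix a $C^\infty$ function $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $K_0\ge1$ bound the operator norms of the second and third derivatives of $(a,b)\mapsto\Gamma(a)\sin b$, and take $a_0\le1/(4K_0)$. Given $T\ge0$, tolerances $\delta_i\in(0,a_0\mu^2/\rho]$ and signs $\varsigma_i\in\{\pm1\}$, set
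\[
r_i=\sqrt{4K_0\delta_i/\rho},\qquad R_i=r_1+\dots+r_i,\qquad R_0=0 .
\]
Now $\xi$ and $u$ are scalars, $\eta=(u,w_1,\dots,w_T)$, and
\begin{equation}\label{stairs}
\bar g=\frac12\sum_{i=1}^Tw_i^\top A_0w_i-\frac L4\xi u-P(\eta),\qquad
P=\sum_{i=1}^T4\varsigma_i\delta_ir_i\,\Gamma\Bigl(\frac{u-R_{i-1}}{r_i}\Bigr)\sin\frac{w_{i,1}}{r_i}.
\end{equation}
At any point, at most one summand of $P$ has a nonzero derivative involving $u$. The derivatives of the summands therefore act on disjoint groups of variables, and
\[
\|\nabla^2P\|\le\max_i\frac{4K_0\delta_i}{r_i}\le\mu,\qquad\|\nabla^3P\|\le\max_i\frac{4K_0\delta_i}{r_i^2}=\rho .
\]
Hence $\mu I\preceq H\preceq\frac78LI$, $\|J\|\le L$, $J$ is $\rho$-Lipschitz, and $c(0)=0$.

Suppose a query in $\M_{\delta_i}$ has $u\ge R_i$. Then
\begin{equation}\label{gate}
\bigl\|Aw_i-4\varsigma_i\delta_i\cos(w_{i,1}/r_i)\,e_1\bigr\|\le\delta_i
\qquad\text{and}\qquad\cos(w_{i,1}/r_i)\ge0.8 .
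\end{equation}
The first inequality follows from \eqref{safe}. It implies $\|w_i\|\le5\delta_i/(2\mu)\le5r_i/8$, which gives the second.

Let $\sigma=24\eps/\kappa$ and $\omega=2\sigma/L_f$, and assume that $\sigma R_T\le\Delta/2$. For $j\in\{0,1\}$ let $\bar f_j=\varphi_j(u)$, where $\varphi_j(0)=0$ and $\varphi_j'$ is defined as follows. It equals $-\sigma$ up to $R_T+j\omega$, rises linearly to $\sigma$ at $R_T+(j+1)\omega$, and is constant afterwards. By \eqref{range}, $\sigma\le C$ and the gap is at most $\sigma R_T+3\sigma^2/L_f\le\Delta$. So both instances belong to $\mathcal P$.

In the reduced problem, implicit differentiation gives
\[
\frac{du^\star}{d\xi}=\frac L4(H^{-1})_{uu}\ge\frac{L}{4H_{uu}}\ge\frac\kappa{12}.
\]
An $\eps$-stationary point of instance $j$ must therefore have $u^\star\in(R_T+j\omega,R_T+(j+1)\omega)$. These two intervals are disjoint, and $u^\star$ does not depend on $j$. We have shown:
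\begin{itemize}
\item[$(*)$] No output succeeds for both values of $j$, and queries with $u\le R_T$ receive the same answers for both.
\end{itemize}

Now take $\delta_i=\delta$ and $\varsigma_i=1$ for all $i$. This is allowed because $\delta\le\delta_\eps\le\mu^2\eps/(\kappa\rho C)\le a_0\mu^2/\rho$. The largest $T$ with $\sigma R_T\le\Delta/2$ is
\begin{equation}\label{T2}
T=\Bigl\lfloor\frac{\kappa\Delta}{96\sqrt{K_0}\,\eps}\sqrt{\frac\rho\delta}\Bigr\rfloor .
\end{equation}
Apply Lemma~\ref{lem:rot} to $(\bar f_0,\bar g)$, and let $t_i$ be the index of the first query with $u>R_{i-1}$. By $(*)$, applied with the same $U,V$ for both objectives, $t_{T+1}\le N$.

Before query $t_i$, the $i$-th summand of $P$ vanishes with all its derivatives at every query. So $S_{t_i}$ contains no coordinate of $w_i$. At query $t_{i+1}$, the vector $w_i$ is then supported on its first $k=t_{i+1}-t_i$ coordinates. By \eqref{gate} and Lemma~\ref{lem:chain}, $3.2\,e^{-4k/\sqrt\kappa}\le1$, so $k\ge\sqrt\kappa/4$. Summing over $i$ gives $N\ge T\sqrt\kappa/4$.

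The rounding in \eqref{T2} loses at most $\sqrt\kappa/4$, and this is at most $N$ by \eqref{lb1}. Adding the two lower bounds proves \eqref{lower}.\qed

\subsection{Proof of Proposition~\ref{prop:strong}}\label{p:strong}
Use \eqref{stairs} with scalar $w_i$, $A_0=0$ and $W=I$. Membership in $\mathcal P$, \eqref{gate} and $(*)$ hold as before. By \eqref{gate}, a query in $\M_{\delta_i}$ with $u\ge R_i$ has $\operatorname{sign}w_i=\varsigma_i$. The answer to a query with $u\le R_i$, including all derivatives, does not depend on $\varsigma_{i+1},\dots,\varsigma_T$.

(i) Take $\delta_i=\delta$ and $T$ as in \eqref{T2}. Draw $j$ and the signs independently and uniformly. Let $I_t$ be the least $i\in\{0,\dots,T\}$ such that the first $t$ queries all have $u\le R_i$, and let $I_t=T$ if there is no such $i$. Condition on $j$, the random seed of the method, and the signs up to index $I_{t-1}$. This determines query $t$ and $I_t$, and the remaining signs are still independent and uniform.

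To be safe, query $t$ must match every $\varsigma_i$ with $I_{t-1}<i<I_t$. This has conditional probability at most $2^{1+I_{t-1}-I_t}$. Therefore
\[
2^{I_t-t}\,\mathbf 1\{\text{the first $t$ queries are safe}\}
\]
is a supermartingale with initial value $1$. The probability of a safe run with $I_N=T$ is thus at most $2^{N-T}$. By $(*)$, the probability of success with $I_N<T$ is at most $1/2$. Hence $3/4\le1/2+2^{N-T}$, so $N\ge T-2$.

(ii) Suppose $\sigma R_N\le\Delta/2$, and take $T=N$. We claim that query $t$ has $u<R_t$, for every $j$ and all signs. If this holds for the earlier queries, then query $t$ does not depend on $\varsigma_t$. If it had $u\ge R_t$, it would lie outside $\M_{\delta_t}$ for one of the two values of $\varsigma_t$. This proves the claim by induction. By $(*)$, the method then fails on one instance, a contradiction. So $R_N>\Delta/(2\sigma)$, that is,
\[
\sum_{t\le N}\sqrt{\delta_t}>\frac{\kappa\Delta\sqrt\rho}{96\sqrt{K_0}\,\eps}.
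\]
This completes the proof.\qed

\end{document}
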